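# The Number of Processes Needed by Asynchronous Newton Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bojańczyk's optimal asynchronous Newton method runs on $n_0+n_1$ processes when the costs of the derivative and of the function have the ratio $r=n_1/n_0\ge1$, in lowest terms. The loss of convergence rate caused by having only $p$ processes is studied, for fixed evaluation times and free communication. It is shown that none of the $n_0+n_1$ processes can be spared. For real $r$ in a bounded range, the loss is determined by the continued fraction of $r$, up to constant factors in the loss and in $p$. It is of order $p^{-3}$ exactly when $r$ is badly approximable, and it is $p^{-3+o(1)}$ for almost every $r$. The lower bounds extend to the worst-case error of every deterministic algorithm that evaluates the function and its derivative, for functions with a Lipschitz derivative in dimension at least $p\lceil r\rceil$.

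Categories and Subject Descriptors: G.1.5 [**Numerical Analysis**]: Roots of Nonlinear Equations; F.2.2 [**Analysis of Algorithms and Problem Complexity**]: Nonnumerical Algorithms and Problems—*sequencing and scheduling*

General Terms: Algorithms, Theory

Additional Key Words and Phrases: Asynchronous Newton method, continued fractions, lower bounds

## 1. *Introduction*

Let $x^*$ be a simple zero of a function $F: R^N\to R^N$. We wish to solve

$$F(x)=0$$

on a parallel machine, starting near $x^*$. An evaluation of $F$ takes one unit of time, and an evaluation of $F'$ takes $r\ge1$ units.

Kung [8] proposed that the two evaluations be carried out by processes that do not wait for each other. Bojańczyk [1] introduced the class of asynchronous Newton methods (ANM) and found its optimal member $\psi$. For $r=n_1/n_0$ in lowest terms, his implementation of $\psi$ uses $n_0+n_1$ processes. This number is very unstable: it is 5 for $r=1.5$ and 2501 for $r=1.501$. He also showed that two processes need at most twice the time of $\psi$. We ask what happens in between. Are all the processes needed, and how close to $\psi$ can one come with $p$ of them?

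Let $\Delta_p(r)$ be the amount by which the best rate attainable with $p$ processes falls short of the rate of $\psi$. Let $q_0\le q_1<q_2<\cdots$ be the denominators of the convergents of $r$. We prove that

$$\Delta_p(r)\asymp\frac1{q_kq_{k+1}}\min\Big\{1,\ \frac1p\log\Big(2+\frac{q_{k+1}}p\Big)\Big\}\qquad\text{for}\quad C_0q_k\le p\le \frac{q_{k+1}}{C_0},\tag{1.1}$$

where all constants depend only on an upper bound for $r$. The upper estimate needs only the first restriction on $p$, and the lower estimate only the second. For badly approximable $r$, these estimates give $\Delta_p\asymp p^{-3}$. The obvious remedy, rounding both costs up to multiples of a common unit, then loses at least order $p^{-2}$.

Reuse of an old derivative is classical [12]. In optimization, recent work gives global complexity bounds for sequential methods that reuse Hessians [5, 14] and for a two-process method [3]. We know of no earlier result on how the optimal rate in the ANM class is approached as $p$ grows.

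Section 2 describes the model and shows that $n_0+n_1$ processes are necessary. A $p$-process method is constructed in Section 3, and the matching lower bound is proved in Section 4. Section 5 draws the consequences. Section 6 carries the lower bounds over to algorithms outside the ANM class.

## 2. *Asynchronous Newton Methods with p Processes*

We use the model of [1], except that $r$ may be any real number with $1\le r\le\bar r$. The letters $c$ and $C$ denote positive constants that depend only on $\bar r$ and may change from line to line.

The values $x_0$, $F(x_0)$, $F'(x_0)$ are given at time 0. A method of the ANM class generates iterates

$$x_i=x_{i-k(i)}-[F'(x_{i-m(i)})]^{-1}F(x_{i-k(i)}),\qquad 1\le k(i)\le m(i)\le i,$$

where $i-k(i)$ and $i-m(i)$ are nondecreasing and $i-k(i)\to\infty$. An evaluation of $F$ or $F'$ started at time $t\ge0$ occupies one process during $[t,t+1)$ or $[t,t+r)$, respectively. These times include the linear algebra, and communication is free. Thus an iterate is known as soon as the two values that define it are known. Processes may wait.

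*Definition.* A *schedule* is the list of the starting times and types of all evaluations. It is a *$p$-process schedule* if at most $p$ evaluations are in progress at any time.

In a $p$-process schedule, at most $p$ evaluations start in any half-open interval of length 1.

For Lipschitz $F'$ and $x_0$ close to $x^*$, the errors are bounded by a majorant sequence $f_i=C_if_{i-k(i)}f_{i-m(i)}$, where the $C_i$ lie between two positive constants [1, Theorem 2.1 and Section 3]. As in [1], we compare methods by their majorants. For small $f_0$, the number $\log(1/f_i)$ lies between two positive multiples of the exponent $d_i$ defined by

$$d_0=1,\qquad d_i=d_{i-k(i)}+d_{i-m(i)}.$$

The sequence $d_i$ is nondecreasing. Let $D(t)$ be the largest exponent of an iterate known at time $t$. The *rate* of the method is $\liminf_{t\to\infty}t^{-1}\log D(t)$. It is the reciprocal of the complexity index, that is, of the coefficient of $\log\log(1/\epsilon)$ in the time needed to reach accuracy $\epsilon$.

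Define $\sigma\in(0,\log2]$ and $\pi_0,\pi_1,\mu$ by

$$e^{-\sigma}+e^{-\sigma r}=1,\qquad \pi_0=e^{-\sigma},\qquad\pi_1=e^{-\sigma r},\qquad\mu=\pi_0+\pi_1r.$$

Note that $c\le\pi_1\le\frac12$ and $1\le\mu\le r$. For rational $r$, the number $\sigma$ is the rate of $\psi$. The *loss* is

$$\Delta_p=\Delta_p(r)=\sigma-\sup\{\text{rate of }\phi:\ \phi\in\text{ANM has a }p\text{-process schedule}\}.$$

All the methods we construct have the following form. Let $S\subset[0,\infty)$ be locally finite and unbounded. Method $\phi(S)$ obeys two rules:

(i) Whenever an evaluation ends, a new iterate is formed from the last known values of $F$ and $F'$.

(ii) At each time in $S$, evaluations of both $F$ and $F'$ are started at the newest iterate.

Since $r\ge1$, this method belongs to the ANM class. It satisfies

$$D(t)\ge D(t')+D(t'')\qquad\text{if }\ t',t''\in S,\quad t'\le t-1,\quad t''\le t-r.\tag{2.1}$$

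Method $\psi$ corresponds to $S=\{i+jr:\ i,j=0,1,\dots\}$. Rounding the costs gives a first bound on the loss.

**LEMMA 2.1.** *If $n_1\ge n_0\ge1$ are integers and $p\ge n_0+n_1$, then $\Delta_p\le\sigma|r-n_1/n_0|$.*

PROOF. Put $\eta=|r-n_1/n_0|$ and $h=\max(1/n_0,r/n_1)$. Then $1\le n_0h\le1+\eta$ and $r\le n_1h\le r(1+\eta)$. For $S=\{0,h,2h,\dots\}$, method $\phi(S)$ uses at most $n_0+n_1$ processes. By (2.1), $D(t)\ge D(t-n_0h)+D(t-n_1h)$ for $t\in S$, $t\ge n_1h$. By induction, $D(t)$ is at least a positive multiple of $e^{\sigma t/(1+\eta)}$. □

For lower bounds we trace an iterate back through the evaluations on which it depends. Fix a schedule and a real $t$. Let $w_0(t)$ be the time elapsed at $t$ since the last completion of an evaluation of $F$. If this exceeds 1, or if there has been no completion, set $w_0(t)=1$. Define $w_1(t)$ in the same way for $F'$, and put

$$a_0(t)=t-1-w_0(t),\qquad a_1(t)=t-r-w_1(t).$$

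Both functions are nondecreasing. An evaluation of $F^{(j)}$ that has ended by time $t$ started no later than $a_j(t)$. If $w_j(t)<1$, one started exactly at $a_j(t)$. Define

$$\bar D(t)=1\quad(t<0),\qquad\bar D(t)=\bar D(a_0(t))+\bar D(a_1(t))\quad(t\ge0).\tag{2.2}$$

By induction, $\bar D$ is nondecreasing and $D\le\bar D$. Hence every method with this schedule has rate at most

$$\bar\sigma=\limsup_{t\to\infty}t^{-1}\log\bar D(t).$$

The *backward walk* moves from $t$ to $a_j(t)$ with probability $\pi_j$, $j=0,1$, the choices being independent. We call this a step of type $j$ with *wait* $w_j(t)$. Let $W_m$ be the sum of the waits in the first $m$ steps.

*Remark.* The number $\sigma$ is Shannon's capacity of a noiseless channel with two symbols of durations 1 and $r$, and $\pi_0,\pi_1$ are his optimal symbol probabilities [13].

**LEMMA 2.2.** *Every schedule has $\bar\sigma\le\sigma$. If $0<\omega\le1$ and $P(W_m\ge\omega)\ge\rho$ for every starting point of the walk, then*

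$$\bar\sigma\le\sigma-\frac{\sigma\rho\omega}{2(r+1)m}.$$

PROOF. Put $g(t)=e^{-\sigma t}\bar D(t)$. For $t\ge0$, relation (2.2) becomes

$$g(t)=\sum_{j=0,1}\pi_je^{-\sigma w_j(t)}g(a_j(t)).$$

Hence $g\le e^{\sigma(r+1)}$ on $[-r-1,\infty)$, which proves the first claim. Steps have length at most $r+1$, so the identity can be iterated $km$ times, where $k=\lfloor t/((r+1)m)\rfloor$. This gives $g(t)\le e^{\sigma(r+1)}Ee^{-\sigma W_{km}}$. From any starting point,

$$Ee^{-\sigma W_m}\le1-\rho(1-e^{-\sigma\omega})\le e^{-\sigma\rho\omega/2}.$$

The Markov property completes the proof. □

**THEOREM 2.1.** *Let $r=n_1/n_0$ in lowest terms. If $p\ge n_0+n_1$, then $\Delta_p=0$. If $p<n_0+n_1$, then $\sigma-\bar\sigma$ is bounded away from zero over all $p$-process schedules, and so $\Delta_p>0$.*

PROOF. The first claim follows from the two lemmas. For the second, put $h=1/n_0$ and $m=n_0n_1+n_1$. Suppose that all $2^m$ paths of the walk from some point $t$ have $W_m<h$.

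Let $n_0n_1\le k<m$. Since $n_0$ and $n_1$ are relatively prime, $kh=i+jr$ for some nonnegative integers $i,j$, and $i+j\le k<m$. Follow $i$ steps of type 0, then $j$ steps of type 1, then one more step of either type. The total wait is less than $h\le1$. Therefore an evaluation of $F$ and an evaluation of $F'$ both end in the interval $(t-(k+1)h,\ t-kh]$.

These intervals are disjoint. The evaluations of $F$ with $m-n_0\le k<m$ and those of $F'$ with $m-n_1\le k<m$ are all in progress at time $t-mh$. This contradicts $p<n_0+n_1$. Hence Lemma 2.2 applies with $\omega=h$ and $\rho=\pi_1^m$. □

## 3. *A Method with Small Loss*

In this section and the next, $n_1/n_0\ne r$ is a convergent of the continued fraction of $r$. We write

$$n_0r-n_1=s\delta,\qquad s=\pm1,\qquad\delta>0.$$

The integers $n_1\ge n_0$ are relatively prime, and $\delta\le1/n_0$ [7]. Set

$$H=\frac\delta{n_0}\min\Big\{1,\ \frac1p\log\Big(2+\frac1{p\delta}\Big)\Big\}.$$

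Method $\psi$ starts evaluations at all times $i+jr$. We keep only those for which $(i,j)$ lies in a strip of width proportional to $p$. The starting times then form a cut-and-project set [9].

The idea is as follows. A walk that reaches an edge of the strip can return to the interior by waiting. For badly approximable $r$, such a wait is of order $1/p$ and is needed once in about $p^2$ steps. For other $r$, a return from one edge may be much more expensive than from the other. We therefore tilt the strip so that the walk drifts away from the expensive edge.

**THEOREM 3.1.** *If $p\ge84r^2n_0$, then $\Delta_p\le CH$.*

PROOF. Put

$$K=\frac p{6r},\qquad\Lambda=2\log\Big(16+\frac1{K\delta}\Big),\qquad\kappa=\frac{2\Lambda}K,\qquad\nu=2r^2\kappa.$$

Then $K\ge14rn_0$ and

$$\Lambda e^{-\Lambda}\le e^{-\Lambda/2}\le\min(1/16,\ K\delta).\tag{3.1}$$

Since $n_0+n_1\le p$, Lemma 2.1 gives $\Delta_p\le\delta/n_0$. It therefore suffices to prove $\Delta_p\le C\nu\delta/n_0$, and we may assume $\nu\le\frac14$.

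*The schedule.* Let $\theta=s\pi_1/\mu+\nu$, so that $|\theta|\le\frac34$. For $u=(i,j)\in Z^2$ define

$$t(u)=i+jr,\qquad z(u)=sj-\theta t(u).$$

We use method $\phi(S)$ with

$$U=\{u\in Z^2:\ 0\le z(u)\le K\},\qquad S=t(U)\cap[0,\infty).$$

If $t(u)$ is confined to a half-open interval of length 1, then $j$ determines $i$. Membership in $U$ holds for at least one and at most $K+2$ values of $j$. Hence the method uses at most $(K+2)(1+\lceil r\rceil)\le6rK=p$ processes.

*A walk on $U$.* From $u$, move to $u-(1,0)$ with probability $\pi_0$ and to $u-(0,1)$ with probability $\pi_1$. The resulting change $\xi$ of $z$ satisfies $|\xi|\le2r$ and $E\xi=\nu\mu$. If the new point, again called $u=(i,j)$, lies outside $U$, we correct it as follows.

(a) Suppose $z(u)>K$. The vector $v=s(-n_1,n_0)$ has $t(v)=\delta$ and $n_0/4\le z(v)\le2n_0$. Subtract $v$ repeatedly until $z\le K$. During this correction $z$ stays above $K-2n_0\ge K/2$.

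(b) Suppose $-2r\le z(u)<0$. Consider the $n_0$ consecutive integers $j'$ with

$$0\le s(j'-j)-(K/2+2r+2)<n_0.$$

Modulo 1, the numbers $j'n_1/n_0$ run through all multiples of $1/n_0$. The differences $j'r-j'n_1/n_0$ lie in an interval of length $\delta\le1/n_0$. So the numbers $j'r$ meet, modulo 1, every closed interval of length $2/n_0$. We may therefore move to a point $u'=(i',j')$ with $0\le t(u)-t(u')\le2/n_0$. It satisfies

$$K/2\le z(u')\le K/2+2r+4+n_0\le K.$$

*The time lost in corrections.* Consider $m$ corrected steps from any point of $U$. Let $A$ be the expected total decrease of $z$ in corrections (a), and let $B$ be the expected number of corrections (b). Each of the latter raises $z$ by at most $2K$, and $z$ starts and ends in $[0,K]$. Thus

$$A\le m\nu\mu+K+2KB.\tag{3.2}$$

Now follow the quantity $e^{-\kappa z}$, which is positive and initially at most 1. An uncorrected step does not increase its expectation, because Hoeffding's lemma [6] gives

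$$Ee^{-\kappa\xi}\le\exp(-\kappa\nu\mu+2r^2\kappa^2)\le1.$$

Correction (a) raises it by at most $\kappa e^{-\Lambda}$ per unit decrease of $z$. Correction (b) lowers it by at least $1-e^{-\Lambda}\ge\frac12$. With (3.1) we obtain

$$B\le2+2\kappa e^{-\Lambda}A\le2+A\min\Big(\frac1{4K},\ 4\delta\Big).\tag{3.3}$$

From (3.2) and (3.3), $A\le2m\nu\mu+10K$. The expected total decrease of $t$ in corrections is therefore at most

$$\frac{4\delta A}{n_0}+\frac{2B}{n_0}\le\frac{12\delta A}{n_0}+4\le\frac{24\nu\mu\delta}{n_0}\,m+O(1),\tag{3.4}$$

where $O(1)$ is independent of $m$ and of the starting point.

*The rate.* A corrected step lowers $t$ by at least 1 and at most $10r$. For $u\in U$ with $t(u)\ge0$, put $G(u)=\log D(t(u))-\sigma t(u)$. Suppose $t(u)\ge10r$. Let $u'$ be the next point of the walk, and let $\ell$ be the decrease of $t$ in the correction, if any. Inequality (2.1) says that $e^{G(u)}\ge Ee^{G(u')-\sigma\ell}$. By Jensen's inequality,

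$$G(u)\ge E[G(u')-\sigma\ell].$$

Iterate until $t<10r$. This takes at most $m=\lceil t(u)\rceil$ steps, and at the final point $G\ge-10r\sigma$. By (3.4),

$$\log D(t)\ge\Big(\sigma-\frac{24\sigma\nu\mu\delta}{n_0}\Big)t-O(1)\qquad(t\in S).$$

Since $D$ is nondecreasing and $S$ has bounded gaps, the theorem follows. □

## 4. *Optimality of the Method*

We now show that the bound $H$, including its logarithm, cannot be improved.

**THEOREM 4.1.** *There is a constant $c_0>0$, depending only on $\bar r$, with the following property. If $p\delta\le c_0$, then every $p$-process schedule has $\bar\sigma\le\sigma-cH$. In particular, $\Delta_p\ge cH$.*

The proof rests on a conflict. The random choices make the backward walk spread out, while the schedule offers it only $O(p)$ positions per unit of time. Paths must therefore merge, and we show that this forces them to wait.

PROOF. Start the backward walk at an arbitrary point $t$. Suppose its first $m$ steps include $i$ of type 0 and $j$ of type 1. Put

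$$X_m=i+jr+W_m,\qquad Z_m=s(\pi_0j-\pi_1i),\qquad\beta=\frac{\pi_0n_0+\pi_1n_1}\delta.$$

The walk is then at $t-X_m$, the sequence $Z_m$ is a martingale, and $n_0/\delta\le\beta\le Cn_0/\delta$. Comparing the coefficients of $i$ and $j$ shows that $\beta(i+jr)-Z_m=(n_0i+n_1j)\mu/\delta$. Hence

$$Z_m+\beta W_m\equiv\beta X_m\pmod{\mu/\delta}.\tag{4.1}$$

Let $b=\lceil r+1\rceil$, and let $\tau_n$ be the first $m$ with $X_m\ge n(r+1)$. Steps have length between 1 and $r+1$, so

$$n(r+1)\le X_{\tau_n}<(n+1)(r+1),\qquad1\le\tau_{n+1}-\tau_n\le b.$$

Let $\mathcal F_n$ be the history up to step $\tau_n$, and put

$$M_n=Z_{\tau_n},\qquad V_n=M_n+\beta W_{\tau_n}.$$

Then $M_n$ is a martingale whose increments are at most $b$ in absolute value. We choose the parameters

$$K=bp,\qquad\gamma=\frac{\pi_0\pi_1}6,\qquad\Lambda=\min\Big(p,\ \frac14\log\frac1{p\delta}\Big),$$

$$L=\Big\lceil\frac{8bKe^\Lambda}\gamma\Big\rceil^2,\qquad R=\frac{\gamma L\Lambda}{4K}.$$

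We have $R\le Cpe^{3\Lambda}\le C(p\delta)^{1/4}/\delta$. Thus, if $c_0$ is small enough,

$$1\le\Lambda\le K,\qquad2be^\Lambda\sqrt L\le R\le\frac1{4\delta}.\tag{4.2}$$

Let $\Gamma$ be the event that $\beta W_{\tau_L}\le R$ and $|M_n|\le R$ for all $n\le L$. We claim that

$$P(\Gamma)<\tfrac12.\tag{4.3}$$

This implies the theorem. Indeed, Kolmogorov's inequality and (4.2) give $P(\max_{n\le L}|M_n|>R)\le b^2L/R^2\le\frac14$. Since $\tau_L\le bL$, it follows that $P(W_{bL}\ge R/\beta)\ge\frac14$. Also $R/\beta\le\frac14$. By Lemma 2.2,

$$\sigma-\bar\sigma\ge\frac{cR}{\beta L}\ge\frac{c\,\delta\Lambda}{n_0p}\ge cH.$$

To prove (4.3), assume that $P(\Gamma)\ge\frac12$.

*Step 1: On $\Gamma$, each $V_n$ with $n\le L$ takes at most $K$ values.* We have $V_0=0$. On $\Gamma$ all waits up to step $\tau_L$ are at most $\frac14$. So for $n\ge1$ the point $t-X_{\tau_n}$ is the starting time of an evaluation. It lies in a fixed half-open interval of length $r+1$, which leaves at most $K$ possibilities. Moreover, $V_n\in[-R,2R]$ and $3R<\mu/\delta$. By (4.1), $X_{\tau_n}$ determines $V_n$.

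*Step 2: A potential.* Let $Q_n$ be the probability measure with density $h_n=P(\Gamma\mid\mathcal F_n)/P(\Gamma)$. Under $Q_n$, the history $\mathcal F_n$ has its conditional law given $\Gamma$, while the later steps are chosen as before. The $h_n$ form a martingale with $h_0=1$ and $Eh_L^2=1/P(\Gamma)\le2$. Its increments are orthogonal, so

$$\sum_{n<L}E|h_{n+1}-h_n|\le\sqrt L.\tag{4.4}$$

For $0\le u\le1$, let $g(u)=\log(1+(e^\Lambda-1)u)$. This function is increasing and concave, with $g(0)=0$, $g(1)=\Lambda$, and $g'\le e^\Lambda$. For a bounded random variable $Y$ put

$$\Phi_n(Y)=\int_{-\infty}^\infty\big[g(Q_n(Y>x))-\Lambda\,1_{x<0}\big]\,dx.$$

This is a Choquet integral [4], and it is monotone in $Y$.

We need one standard property of it. Let $A_1,\dots,A_k$ be a partition, up to null sets, into events of positive $Q_n$-probability. Put $u_0=0$ and $u_l=Q_n(A_1\cup\dots\cup A_l)$. Then

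$$\Phi_n(Y)\ge\sum_l\big[g(u_l)-g(u_{l-1})\big]E_{Q_n}(Y\mid A_l),\tag{4.5}$$

with equality when the $A_l$ are the level sets of $Y$ in decreasing order of value. To see this, take an event $B$ and consider $\sum_l[g(u_l)-g(u_{l-1})]Q_n(B\mid A_l)$. The slopes of $g$ on the intervals $[u_{l-1},u_l]$ decrease. So for given $Q_n(B)$, the sum is largest when this mass fills $A_1,A_2,\dots$ in order. By concavity it is then at most $g(Q_n(B))$. Taking $B=\{Y>x\}$ and integrating gives (4.5) and the case of equality.

*Step 3: The potential grows.* Let $n<L$. Let $A_1,\dots,A_k$ be the level sets of $V_n$ under $Q_n$, in decreasing order of value. By Step 1, $k\le K$. The numbers $y_l=g(u_l)-g(u_{l-1})$ have sum $\Lambda$.

Let $\pi\in\{\pi_0,\pi_1\}$ be the probability that a step increases $Z$. Split each $A_l$ into two parts according as step $\tau_n+1$ increases or decreases $Z$, and list the parts in that order. They have relative probabilities $\pi$ and $1-\pi$. By optional stopping, the conditional means of $M_{n+1}-M_n$ on them are $1-\pi$ and $-\pi$.

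Apply (4.5) to this finer partition and to $Y_n=V_n+M_{n+1}-M_n$. We get

$$\Phi_n(Y_n)-\Phi_n(V_n)\ge\sum_l\Big[g\big((1-\pi)u_{l-1}+\pi u_l\big)-g(u_{l-1})-\pi y_l\Big]=\sum_l\chi(y_l),$$

where $\chi(y)=\log(1-\pi+\pi e^y)-\pi y$. The last equality holds because $e^g$ is affine.

We have $\chi(0)=\chi'(0)=0$ and $\chi''(y)\ge\pi_0\pi_1e^{-y}$ for $y\ge0$. So $\chi$ is convex, and $\chi(y)\ge\gamma y^2$ on $[0,1]$. Hence

$$\Phi_n(Y_n)-\Phi_n(V_n)\ge K\chi(\Lambda/K)\ge\gamma\Lambda^2/K.\tag{4.6}$$

*Step 4: The change of measure costs little.* Since $V_n$ is $\mathcal F_n$-measurable,

$$Q_{n+1}(Y_n>x)-Q_n(Y_n>x)=E\big[(h_{n+1}-h_n)(1_{Y_n>x}-1_{V_n>x})\big].$$

As $|Y_n-V_n|\le b$, the integral over $x$ of the absolute value is at most $bE|h_{n+1}-h_n|$. Waits are nonnegative, so $V_{n+1}\ge Y_n$. Therefore

$$\Phi_{n+1}(V_{n+1})\ge\Phi_{n+1}(Y_n)\ge\Phi_n(Y_n)-be^\Lambda E|h_{n+1}-h_n|.\tag{4.7}$$

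Now $\Phi_0(V_0)=0$. Summing (4.6) and (4.7), and using (4.4) and (4.2), we find

$$\Phi_L(V_L)\ge\frac{\gamma L\Lambda^2}K-be^\Lambda\sqrt L\ge4R\Lambda-\frac R2>2R\Lambda.$$

But $Q_L$ is concentrated on $\Gamma$, where $V_L\le2R$. Thus $\Phi_L(V_L)\le2R\Lambda$. This contradiction proves (4.3). □

## 5. *Comparison with the Optimal Parallel Method*

If the convergent $n_1/n_0\ne r$ has index $k$, then $n_0=q_k$ and $1/(2q_{k+1})\le\delta\le1/q_{k+1}$ [7]. Let $H_k(p)$ be the right-hand side of (1.1). Theorems 3.1 and 4.1 now take the following form.

**THEOREM 5.1.** *There is an integer $C_0$, depending only on $\bar r$, such that for $1\le r\le\bar r$ and any two consecutive denominators $q_k,q_{k+1}$,*

$$\Delta_p\le CH_k(p)\quad\text{if }\ p\ge C_0q_k,\qquad\qquad\Delta_p\ge cH_k(p)\quad\text{if }\ p\le q_{k+1}/C_0.$$

Thus for $q_k\le p<q_{k+1}$, a loss of at most $CH_k(p)$ is attained with $C_0p$ processes. A loss of at least $cH_k(p)$ is unavoidable with $p/C_0$ or fewer. For irrational $r$ the loss is never zero.

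Recall that an irrational $r$ is *badly approximable* if the ratios $q_{k+1}/q_k$ are bounded. Quadratic irrationals are examples.

**THEOREM 5.2.**

(*i*) *For irrational $r$, each of the relations $\Delta_p=O(p^{-3})$ and $\Delta_p=\Omega(p^{-3})$ holds if and only if $r$ is badly approximable. Here the implied constants may depend on $r$.*

(*ii*) *For irrational $r$, let $\lambda=\limsup_k\log q_{k+1}/\log q_k\in[1,\infty]$. Then*

$$\liminf_{p\to\infty}\frac{\log(1/\Delta_p)}{\log p}=2+\frac1\lambda,\qquad\limsup_{p\to\infty}\frac{\log(1/\Delta_p)}{\log p}=2+\lambda.$$

(*iii*) *For fixed $\bar r>1$, $\ \sup_{1\le r\le\bar r}\Delta_p(r)=\Theta(p^{-2})$.*

PROOF. We may assume $C_0\ge\bar r+1$. Let $r$ be irrational. For large $p$, choose $k$ and $l$ with $q_k\le p/C_0<q_{k+1}$ and $q_l\le C_0p<q_{l+1}$. The function $x^{-1}\log(2+x)$ is bounded for $x\ge1/C_0$, so Theorem 5.1 gives

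$$\frac c{q_{l+1}p^2}\le\Delta_p\le\frac C{q_kp^2}.\tag{5.1}$$

For every large $k$ it also gives

$$\Delta_p\ge\frac c{q_kp^2}\quad\text{at }p=\Big\lfloor\frac{q_{k+1}}{C_0}\Big\rfloor,\qquad\Delta_p\le\frac{C\log(2+q_{k+1}/q_k)}{q_{k+1}p^2}\quad\text{at }p=C_0q_k.\tag{5.2}$$

If the ratios $q_{k+1}/q_k$ are bounded, both sides of (5.1) are of order $p^{-3}$. If they are unbounded, (5.2) shows that $p^3\Delta_p$ has upper limit $\infty$ and lower limit 0. This proves (i).

In (5.1) we have $q_k\ge p^{1/\lambda-o(1)}$ and, for finite $\lambda$, $q_{l+1}\le p^{\lambda+o(1)}$. So both limits in (ii) lie in $[2+1/\lambda,\ 2+\lambda]$. Applying (5.2) along indices that realize $\lambda$ shows that both endpoints are attained.

For (iii), suppose first that $r$ is a fraction with denominator at most $p/C_0$. Then $\Delta_p=0$ by Theorem 2.1. For any other $r$, the right-hand inequality of (5.1) remains valid and gives $\Delta_p\le Cp^{-2}$. Conversely, $r=1+1/(C_0p)$ has $q_0=1$ and $q_1=C_0p$, so $\Delta_p(r)\ge cp^{-2}$. □

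One has $\lambda=1$ for almost every $r$ [7] and, by Roth's theorem [11], for every irrational algebraic $r$. For all these ratios, $\Delta_p=p^{-3+o(1)}$.

*Remark.* The estimates are uniform in $r$, so they also describe the rational ratios considered in [1]. For example, let $n_0<n_1$ be consecutive Fibonacci numbers and $r=n_1/n_0$. Then $\Delta_p\asymp p^{-3}$ for $p\le n_0/C_0$, with absolute constants. The loss first vanishes at $p=n_0+n_1$.

*Remark.* For badly approximable $r$, the methods $\phi(\{0,h,2h,\dots\})$ cannot attain the order $p^{-3}$. Such a method uses $m_0+m_1\le p$ processes, where $m_0=\lceil1/h\rceil$ and $m_1=\lceil r/h\rceil$. Its rate $x$ solves $e^{-xm_0h}+e^{-xm_1h}=1$. Now

$$|m_1(m_0h-1)-m_0(m_1h-r)|=|m_0r-m_1|=\Omega(1/p).$$

So one of the two costs is rounded up by $\Omega(p^{-2})$, and $\sigma-x=\Omega(p^{-2})$. To keep the loss below a small $\eta$, rounding needs $\Omega(\eta^{-1/2})$ processes, whereas $\Theta(\eta^{-1/3})$ are necessary and sufficient.

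## 6. *Comparison with Arbitrary Algorithms*

So far we have compared majorants within the ANM class. Upper bounds for majorants are also upper bounds for errors. We now show that, in sufficiently high dimension, the lower bounds apply to the worst-case errors of all deterministic algorithms.

An *algorithm* is given $x_0,F(x_0),F'(x_0)$. It may start evaluations of $F$ and $F'$ at any points and times, with at most $p$ in progress. At times $t=1,2,\dots$ it reports an approximation $x(t)$. Each decision is an arbitrary function of the results available when it is made. The proof below uses an adversary who alters the function without altering the answers already given, a standard device [2, 10].

**THEOREM 6.1.** *Let $N\ge p\lceil r\rceil$ and $0<\eta\le\frac12$. For every deterministic $p$-process algorithm there is a function $F:R^N\to R^N$ with a zero $x^*$ such that*

(*i*) *$\|x_0-x^*\|\le\eta$, and $\|F'(x)-I\|\le\eta$, $\|F''(x)\|\le\eta$ for all $x$;*

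(*ii*) *$\|x(t)-x^*\|\ge\exp(-C_1t\bar D(t))$ for $t=1,2,\dots$, where $C_1$ is independent of $t$ and $\bar D$ belongs to the schedule that the algorithm follows on $F$.*

PROOF. Call the starts of evaluations and the reports *requests*. Number them $n=1,2,\dots$ in order of time, with times $t_n$ and points $y_n$. Then $n\le(p+1)(t_n+1)$. Regard $y_0=x_0$ as a finished evaluation of both types, and put $t_0=-1$.

Let $\alpha(n)$ be the largest index of an evaluation of $F$ finished by $t_n$. Let $\beta(n)$ be the largest index of either an evaluation of $F'$ finished by $t_n$ or an evaluation of $F$ started by $t_n-r-1$. Both indices are less than $n$ and nondecreasing in $n$. For a small $\vartheta\in(0,\eta/2]$ put

$$\rho_0=\eta/2,\qquad\rho_n=\vartheta4^{-n}\rho_{\alpha(n)}\rho_{\beta(n)}.$$

By induction, $\rho_n\le\rho_{n-1}/4$.

We construct functions $F_n$ with zeros $z_n$, together with hyperplanes $P_n\ni y_n$. Take $\|z_0-x_0\|=\rho_0$ and $F_0(x)=x-z_0$, and let $P_0$ be perpendicular to $z_0-x_0$.

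Given $F_{n-1}$, run the algorithm on it up to request $n$. Let $P_n$ contain $y_n$ and the points of the preceding $N-1$ requests for $F$, or all of them if there are fewer. Obtain $z_n$ by moving $z_{n-1}$ a distance $\rho_n$ perpendicularly away from $P_n$. Then

$$\operatorname{dist}(z_n,P_k)\ge\rho_k-\sum_{k<l\le n}\rho_l\ge\tfrac23\rho_k\qquad(k\le n).\tag{6.1}$$

Write $\alpha=\alpha(n)$ and $\beta=\beta(n)$. We need a smooth scalar function $h$, supported in a ball of diameter at most 1, with

$$h(z_n)=1,\qquad\|h''\|\le\frac{Cn^2}{\rho_\alpha\rho_\beta}.$$

In addition, $h$ must vanish at the points where $F$ is known at time $t_n$, and $h'$ must vanish at the points where $F'$ is known.

Suppose $\beta<\alpha$. The finished evaluations of $F$ with index above $\beta$ started in $(t_n-r-1,\ t_n-1]$. There are at most $p\lceil r\rceil\le N$ of them, so their points lie in $P_\alpha$. All other finished evaluations have index at most $\beta$. By (6.1), their points lie outside the closed ball of radius $\rho_\beta/2$ about $z_n$. Let $h$ be a standard bump function for this ball, multiplied by the affine function that vanishes on $P_\alpha$ and equals 1 at $z_n$. The affine factor has gradient at most $2/\rho_\alpha$ and size at most $2\rho_\beta/\rho_\alpha$ on the ball. This gives the bound on $h''$.

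Suppose $\beta\ge\alpha$. Divide the region $\rho_\alpha/4<\|x-z_n\|<\rho_\alpha/2$ into $n+1$ open concentric shells of equal width. One shell contains none of $y_0,\dots,y_{n-1}$. Let $h$ be a radial function that falls from 1 to 0 across this shell and is locally constant elsewhere. By (6.1), it vanishes wherever $F$ is known. Also $\|h''\|\le Cn^2/\rho_\alpha^2\le Cn^2/(\rho_\alpha\rho_\beta)$.

In both cases set

$$F_n(x)=F_{n-1}(x)-h(x)F_{n-1}(z_n).$$

Then $F_n(z_n)=0$, and no result delivered by time $t_n$ has changed. Inductively $\|F_{n-1}'\|\le2$, so $\|F_{n-1}(z_n)\|\le2\rho_n$. Hence $F_n-F_{n-1}$ and its first two derivatives are bounded by $C\vartheta n^24^{-n}$. Choose $\vartheta$ so that these bounds have sum at most $\eta$.

Then $F_n\to F$ and $z_n\to x^*$, where $F(x^*)=0$ and (i) holds. On $F$ the algorithm makes exactly the requests constructed above, and $\|y_n-x^*\|\ge\frac23\rho_n$ by (6.1).

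Finally, (2.2) and the definitions of $\alpha$ and $\beta$ give $\bar D(t_{\alpha(k)})+\bar D(t_{\beta(k)})\le\bar D(t_k)$ for $k\ge1$. Fix $n$ and put $q=\vartheta4^{-n}$. We have $q\rho_0\ge q^2$, and $q\rho_k\ge(q\rho_{\alpha(k)})(q\rho_{\beta(k)})$ for $1\le k\le n$. By induction, $q\rho_n\ge q^{2\bar D(t_n)}$. Since $n\le(p+1)(t_n+1)$, this proves (ii). □

On the function of Theorem 6.1, the number of correct digits at time $t$ is at most $e^{(\bar\sigma+o(1))t}$. Lemma 2.2 and Theorems 2.1 and 4.1 bound $\bar\sigma$ for every $p$-process schedule. Hence, for $N\ge p\lceil r\rceil$, no deterministic algorithm has a worst-case rate above $\sigma$, and all our lower bounds on the loss apply to it.

*Remark.* Some restriction on $N$ is necessary. With $N+1$ processes, a Newton step with a difference approximation of $F'$ takes one unit of time. This gives the rate $\log2$, which exceeds $\sigma$ for $r>1$.
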